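\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{Ambient Dimension Sets the Resolution\\ of a Fixed-Noise Score Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The curvature and density of a singular data set are usually read from its score field by letting the noise level tend to zero. We ask what can be resolved when the noise level is fixed and the score is known to accuracy $e^{-L}$, or when $e^L$ noisy samples are available. On a flat support the resolution is no better than order $1/L$, whatever the ambient dimension. We show that flat supports are atypical. Take a $d$-dimensional $C^\beta$ graph in $\R^D$, possibly with junctions and strata, and add a small random perturbation of the same smoothness. Almost surely, every probability measure on the perturbed set can be recovered to Wasserstein error $L^{-(1-\eps)D/d}$ for all large $L$, where $\eps\to0$ as $D$ grows. No method achieves error below $L^{-D/d}$, even if the support is known. The estimator knows neither the support nor its dimension or smoothness, and its number of score queries is also optimal to leading order in the exponent. For surfaces, the $j$th derivative is recovered with exponent $(\beta-j)D/d$, again sharp to leading order. At a junction, branch curvatures and density slopes are recovered with an exponent proportional to $D$. The proof shows that polynomials of degree $m$ resolve such a set into $m^{(1-\eps)D}$ cells, nearly as many as their dimension permits.
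\end{abstract}

\section{Introduction}

The score of a Gaussian-smoothed distribution is the object that a diffusion model learns \cite{song}, and it carries geometric information about the data \cite{stanczuk,brosse}. Zhao and Ni showed that this remains true at a junction. The score determines the weighted tangent rays \cite{zn1}, and matched queries at two scales determine the curvature and density slope of every branch \cite{zn2}. Their errors vanish as the noise level $\sigma$ tends to zero. A trained model, however, has a smallest noise level, and noisy data have a noise level that cannot be lowered. What can improve is the accuracy of the score. How far below $\sigma$ does an accurate score see?

The classical answer is discouraging. A score of accuracy $e^{-L}$, like a sample of size $e^L$, determines moments up to degree about $L$ and little else. On a segment these moments resolve distances of about $1/L$. This is the logarithmic barrier of Gaussian deconvolution \cite{carroll,wuyang}, and it persists in worst-case manifold estimation \cite{genovese}.

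Yet there are about $L^D$ such moments in $\R^D$. On a segment almost all of them are redundant. If none were redundant, they could resolve a $d$-dimensional set into $L^D$ cells, each of diameter $L^{-D/d}$. We prove that this count is essentially attained by typical sets of finite smoothness. On a randomly perturbed $C^\beta$ support, the best possible Wasserstein error satisfies
\begin{equation}
L^{-D/d}\ \le\ \text{error}\ \le\ L^{-(1-\eps)D/d}
\label{eq:intro}
\end{equation}
for every fixed $D\ge D_0(\eps)$ and all large $L$. Each additional ambient coordinate therefore improves the rate by a power of $L$.

Linear independence of polynomials on the support does not give \eqref{eq:intro}. A polynomial that interpolates on a net of $L^D$ points can be exponentially large between them, and a $C^\beta$ set is only polynomially close to its net. We need polynomials that are controlled on the entire support. We build them as products with one factor for each spatial scale, each factor using the bending of the support at that scale. In fixed dimension there are always places where the bending is unfavorable over many consecutive scales. The construction must cross these places without changing the exponent.

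\paragraph{Contributions.}
\begin{enumerate}
\item On a randomly perturbed support there is a nonnegative polynomial partition of unity of mesh $\delta$ and degree $\delta^{-(1+\eps)d/D}$ (Theorem~\ref{thm:local}).
\item One approximate score field, or noisy samples, determines every measure on the support at the rate \eqref{eq:intro}. The exponents of accuracy, sample size, and query count are optimal to leading order (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item A surface and its derivatives are recovered at rates that are sharp in the same sense. Branch jets at a junction are recovered without access to small noise levels (Theorem~\ref{thm:geometry} and Corollary~\ref{cor:jets}).
\end{enumerate}
The results are theoretical, and the appendices contain complete proofs.

\section{Model and Resolution Target}
\label{sec:model}

The support is a graph over a latent set, which carries its singularities. Write $\R^D=\R^{d_0}\times\R^n$, with points $x=(t,y)$. We use the maximum norm $|t|$ on $\R^{d_0}$, and $\norm\cdot$ denotes a Euclidean norm.

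\begin{assumption}[Latent dimension]
\label{ass:dim}
The set $E\subset[0,1]^{d_0}$ is compact, and there are $d,c_E,C_E>0$ with the following properties. For $0<r'\le r$, any subset of $E$ of diameter at most $r$ is covered by at most $C_E(r/r')^d$ balls of radius $r'$ centered in that subset. For every $K\ge2$, the set $E$ contains $K$ points at mutual distance at least $c_EK^{-1/d}$.
\end{assumption}

Examples are a cube, a compact submanifold, a finite junction of curves ($d=1$), and a finite union of compact smooth strata of top dimension $d$.

Fix a noninteger $\beta>1$ and an amplitude $\eta>0$. Let $g_0:\R^{d_0}\to\R^n$ be any map with $\norm{g_0}_{C^\beta}\le\Lambda$. Let $\psi:\R^{d_0}\to[0,1]$ be smooth, equal to $1$ on $[-1,1]^{d_0}$, and supported in $[-2,2]^{d_0}$. Define
\begin{equation}
g(t)=g_0(t)+\eta\sum_{j\ge0}2^{-\beta j}\sum_{v\in\mathbb Z^{d_0}}\psi(2^jt-v)\,U_{j,v},
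\qquad
\Gamma=\{(t,g(t)):t\in E\},
\label{eq:model}
\end{equation}
where the $U_{j,v}$ are independent and uniform on $n^{-1/2}[-\frac12,\frac12]^n$. Series of this kind are a standard way to draw a random element of a H\"older ball \cite{ginenickl}. The perturbation has Euclidean size $O(\eta)$ in every dimension.

Level $j$ of the series has $i$th derivatives of size $O(2^{(i-\beta)j})$. Splitting the sum at $2^{-j}\approx|t-t'|$ therefore gives a deterministic $\Lambda_1$ with
\begin{equation}
\norm g_{C^\beta}\le\Lambda_1,
\qquad
\norm{g(t)-T_{t'}g(t)}\le\Lambda_1|t-t'|^\beta,
\label{eq:taylor}
\end{equation}
where $T_{t'}g$ is the Taylor polynomial of degree $\lfloor\beta\rfloor$ at $t'$. The same bounds hold if any of the coefficients are set to zero. In particular, $\Gamma$ lies in the centered ball $\mathcal B$ of radius $B=\sqrt{d_0}+\Lambda_1$.

The target is an arbitrary probability measure $\mu$ on $\Gamma$, which may be chosen after $g$ is drawn. Fix $\sigma>0$, and put $p_\sigma=\mu*\mathcal N(0,\sigma^2I_D)$ and $s_\sigma=\nabla\log p_\sigma$. An \emph{observation of precision $L$} is either of the following:
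\begin{itemize}
\item query access to a measurable field $\hat s$ with $\sigma^2\int\norm{\hat s-s_\sigma}^2p_\sigma\le e^{-2L}$;
\item $N=\lfloor e^L\rfloor$ independent samples from $p_\sigma$.
\end{itemize}
The first condition bounds the excess score-matching loss at one noise level.

Constants may depend on $d_0,d,c_E,C_E,\beta,\psi,\Lambda,\eta,\sigma$ and on the tolerances in each statement. Except in Corollary~\ref{cor:jets}, they do not depend on $D$, $L$, or $\mu$.

\section{Why Ambient Dimension Appears in the Exponent}
\label{sec:why}

A rough calculation explains the ratio $D/d$. A polynomial of degree $k$ has about $k^D/D!$ coefficients. It can therefore vanish to order $ke^{-dz/D}$ on each of $e^{dz}$ smooth patches, and it can do so for many $z$ at once. That many patches approximate the support within $e^{-\beta z}$. The Schwarz lemma then makes the polynomial smaller on the support than nearby, by the factor
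\[
\exp\Bigl(-\beta k\int_0^\infty e^{-dz/D}\dd z\Bigr)=e^{-\beta kD/d}.
\]
Apply this to the part of the support outside a ball of radius $h$. The center is displaced independently of that part, so the polynomial can be normalized to equal $1$ there. At distance $he^s$, its logarithm is at most about $\beta k(s-D/d)$.

Now multiply such polynomials over all radii $h$, with degrees proportional to $h^{1/\gamma}$. Away from the center, the logarithm of the product is bounded by a positive multiple of
\[
\int_0^\infty e^{-s/\gamma}\Bigl(s-\frac Dd\Bigr)\dd s=\gamma\Bigl(\gamma-\frac Dd\Bigr).
\]
The product is localized when $\gamma<D/d$, and reaching radius $\delta$ takes degree $\delta^{-1/\gamma}$.

To state the result, define the \emph{size} of a polynomial as the larger of its degree and the logarithm of the $\ell^1$ norm of its coefficients.

\begin{theorem}[Polynomial localization]
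\label{thm:local}
For every $\eps>0$ and integer $q\ge1$ there are $D_0$ and $C_0$ such that, for $D\ge D_0$, the following holds for all $0<\delta\le D^{-C_0D}$ with probability at least $1-e^{-D}$, and for all sufficiently small $\delta$ almost surely. There are a set $\mathcal X\subset\Gamma$ of at most $\delta^{-2d}$ points and polynomials $(\chi_\xi)_{\xi\in\mathcal X}$, nonnegative on $\R^D$ and of size at most $\delta^{-(1+\eps)d/D}$, such that for every $x\in\Gamma$,
\begin{equation}
1-\delta^q\le\sum_\xi\chi_\xi(x)\le1,
\qquad
\sum_\xi\chi_\xi(x)\norm{x-\xi}^{2q}\le\delta^{2q}.
\label{eq:partition}
\end{equation}
\end{theorem}

In particular, polynomials of degree $m$ approximate Lipschitz functions on $\Gamma$ within $O(m^{-D/((1+\eps)d)})$. On a cube, the corresponding rate is Jackson's $1/m$.

The proof has three parts. Appendix~\ref{app:zoom} introduces zooms, which pass from one radius to a smaller one at a multiplicative cost in degree, and builds short zooms that fail very rarely. Appendix~\ref{app:aux} constructs the polynomials of the calculation above. Appendix~\ref{app:assembly} multiplies them and uses the short zooms to cross the scales at which they are unavailable.

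\section{Recovering the Measure}
\label{sec:measure}

The polynomials $\chi_\xi$ depend on the unknown support, but the estimator does not need them. Because they are nonnegative, they control every probability measure that fits the data.

\begin{algorithm}[Fixed-noise fit]
\label{alg:fit}
The inputs are $\sigma$, $B$, $L$, and the observation.
\begin{enumerate}
\item \emph{From a score.} Put $\kappa=\min\{1,\sigma/(8B)\}/\sqrt D$, and draw $z_0$ uniformly from the unit ball. Query $\hat s$ at $\sigma(z_0+\zeta)$, where $\zeta$ runs over the tensor grid with $\lceil L\rceil$ Chebyshev nodes per axis in $[-\kappa,\kappa]^D$. Return any probability measure $\hat\mu$ on $\mathcal B$ whose score is within $e^{-L/2}/\sigma$ of every answer.
\item \emph{From samples.} For each multi-index $\nu$ with $|\nu|\le L/\log^2L$, average the Hermite product $\prod_i\sigma^{\nu_i}\mathrm{He}_{\nu_i}(x_i/\sigma)$ over the sample. Return any probability measure $\hat\mu$ on $\mathcal B$ whose moments $\int x^\nu\dd\hat\mu$ are within $e^{-L/4}$ of these averages.
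\end{enumerate}
\end{algorithm}

\begin{theorem}[Resolution at a fixed noise level]
\label{thm:upper}
For every $0<\eps<1$ there are $D_0$ and $C_0$ such that, for $D\ge D_0$, the following holds for all $L\ge D^{C_0}$ with probability at least $1-e^{-D}$ over $g$, and for all sufficiently large $L$ almost surely. For every probability measure $\mu$ on $\Gamma$ and either observation of precision $L$, with probability at least $1-e^{-L/4}$ a fit exists and every fit satisfies
\[
W_1(\hat\mu,\mu)\le L^{-(1-\eps)D/d}.
\]
\end{theorem}

Thus resolution $\delta$ takes $\delta^{-d/((1-\eps)D)}$ digits of score accuracy, and about $\delta^{-d/(1-\eps)}$ queries. The query count is close to the number of cells of diameter $\delta$ in the support.

Any fit has nearly the same low-order moments as $\mu$, after a harmless reweighting. It therefore gives nearly the same mass and spread to the functions $\chi_\xi$. Appendix~\ref{app:upper} has the details.

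\begin{theorem}[Sharpness]
\label{thm:lower}
Let $D\ge D_0$ and $L\ge D$. Fix any realization of $g$, and reveal $\Gamma$ to the estimator.
\begin{enumerate}
\item For either observation of precision $L$, and with any number of queries, there are a measure on $\Gamma$ and an admissible observation for which the $W_1$ error exceeds $L^{-D/d}$ with probability at least $1/3$.
\item For any $M\ge1$ fixed query locations and noise levels, there are two measures on $\Gamma$ at $W_1$ distance at least $c(MD)^{-1/d}$ whose exact scores agree at every query.
\item If a support in $\mathcal B$ contains a unit segment, the first bound holds on it with $c/L$ in place of $L^{-D/d}$.
\end{enumerate}
\end{theorem}

The first two parts match Theorem~\ref{thm:upper} in accuracy and in query count. The third shows that the perturbation cannot be omitted. All three are dimension counts, proved in Appendix~\ref{app:lower}.

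\section{Recovering Curvature and Branch Jets}
\label{sec:geometry}

On a cell of diameter $\delta$, a surface is within $O(\delta^\beta)$ of a polynomial patch. Localization therefore determines the surface more accurately than it determines the mass on it.

\begin{theorem}[Surface and derivatives]
\label{thm:geometry}
Let $E=[0,1]^d$ with $d_0=d$, and suppose that the $t$-marginal of $\mu$ has density at least $c_0>0$. Restrict the fit in Algorithm~\ref{alg:fit} to measures with this property on graphs of maps $\hat g$ with $\norm{\hat g}_{C^\beta}\le\Lambda_1$. With the quantifiers of Theorem~\ref{thm:upper}, for every integer $0\le j<\beta$,
\[
\sup_E\norm{\nabla^j\hat g-\nabla^jg}\le L^{-(1-\eps)(\beta-j)D/d}.
\]
Conversely, let the marginal be uniform. For samples, and for a suitable choice of admissible scores, every estimator of $\nabla^jg$ has uniform error at least $cL^{-(\beta-j)(D+2)/d}$ with probability at least $1-2e^{-L}$ over $g$ and the observation.
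\end{theorem}

For $j=0$, a typical surface is estimated in Hausdorff distance at rate $(\log N)^{-(1-\eps)\beta D/d}$ under fixed Gaussian noise. The case $j=2$ gives its curvature.

Now let $E$ be a finite junction of regular $C^{2,\alpha}$ arcs with distinct tangent directions, let $0<\alpha<1$, and take $\beta=2+\alpha$. Give each branch of $\Gamma$ a positive $C^{1,\alpha}$ density. Then $\mu$ is a junction in the sense of \cite{zn2}, and $d=1$. Its branch jets are the curvature vectors and log-density slopes at the center $x_0$.

We use the deterministic perturbation bound of \cite{zn2} in the following form. Given the center, directions, and weights, there is a finite set of locations $z$ with this property. If the normalized scores $\varsigma s_\varsigma(x_0+\varsigma z)$ and $2\varsigma s_{2\varsigma}(x_0+2\varsigma z)$ are known within $e_0$, then least squares on their matched difference recovers all jets within $C(\varsigma^\alpha+e_0/\varsigma)$.

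\begin{corollary}[Branch jets from one fixed noise level]
\label{cor:jets}
Fix $D\ge D_0$ and supply the center, directions, and weights. For almost every $g$, matched queries to the fitted measure $\hat\mu$ recover all branch jets within
\[
O\bigl(L^{-(1-\eps)\alpha D/(3+\alpha)}\bigr)
\]
as $L\to\infty$, with probability at least $1-e^{-L/4}$. The constant depends on the junction.
\end{corollary}

\begin{proof}
Put $\delta=L^{-(1-\eps)D}$. A normalized score at scale $\varsigma$ is a ratio of integrals of $O(1/\varsigma)$-Lipschitz functions. At the chosen locations the ratio for $\mu$ is bounded and its denominator is at least $c\varsigma$. If $W_1(\hat\mu,\mu)\le\delta\ll\varsigma^2$, we may therefore take $e_0=C\delta/\varsigma^2$. Choose $\varsigma=\delta^{1/(3+\alpha)}$.
\end{proof}

\section{Related Work}

Small-noise expansions near singular supports are derived in \cite{brosse} and inverted at junctions in \cite{zn1,zn2}. Sarkar and Baichoo \cite{sarkar} study ray junctions under an unknown blur. Lo and Khoo \cite{lokhoo} show that third moments locally determine generic piecewise linear curves. Our supports and measures are nonparametric, and the noise does not vanish.

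Worst-case Gaussian deconvolution is logarithmic for densities \cite{carroll}, in Wasserstein distance \cite{dedecker,wuyang}, and for manifolds, where Genovese et al.\ \cite{genovese} prove a lower bound of order $1/\log N$. See \cite{fefferman} for recent algorithms under large noise, and \cite{sfbd} for consequences for diffusion training. The rate exponents in this literature do not improve with $D$. For finite mixtures, smoothed analysis shows that high dimension helps \cite{anderson,bhaskara}. Anderson et al.\ \cite{anderson} also prove a low-dimensional lower bound of the same type as Theorem~\ref{thm:lower}(1). In their upper bounds, each of finitely many means is perturbed independently and the dimension grows with the number of means. Here the dimension may be fixed and the means form a continuum. Estimating moments by Hermite polynomials and fitting a measure to them follows \cite{wuyang}.

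Auxiliary polynomials and Schwarz lemmas with multiplicities come from transcendence theory \cite{waldschmidt}, and Bombieri and Pila \cite{bombieri} used related counts on smooth curves. Polynomial inequalities on smooth nonanalytic curves also underlie work on pluripolarity \cite{diederich,coman}. Diakonikolas and Kane \cite{dk} bound the covering numbers of near-zero sets of large polynomial spaces. Lemma~\ref{lem:small} is a volume bound in the same spirit, proved with the interpolation points of Radon \cite{radon}. To our knowledge, the multiscale product and the exponent that it yields are new.

\section{Limitations and Conclusion}

\paragraph{Limitations.}
The exponent is determined to leading order in $D$. Its exact value in a given dimension, such as the plane, remains open. The threshold $D_0$ from the proof is very large and depends on $\Lambda/\eta$. Typicality refers to the random series \eqref{eq:model}, and the noise is Gaussian with known variance. The measures used in Theorem~\ref{thm:lower} are atomic, so smooth densities may admit faster rates. Corollary~\ref{cor:jets} keeps the supplied first-order geometry of \cite{zn2}, and we do not claim that its factor $\alpha/(3+\alpha)$ is optimal. We do not analyze the cost of computing a fit.

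\paragraph{Conclusion.}
Fixed Gaussian noise limits the degree of the polynomials that an observer can use. What that degree resolves depends on the support. On a typical $d$-dimensional support in $\R^D$, almost the whole polynomial space is informative, and the resolution exponent rises from $1$ to nearly $D/d$. This holds across junctions and strata, and a single noise level suffices.

\appendix

\section{Zooms}
\label{app:zoom}

Fix a center $t_0\in E$ and write $r=|t-t_0|$. A polynomial on $\R^D$ is viewed as a function of $t\in E$ by evaluation at $(t,g(t))$. Size is subadditive under products, and a sum of $J$ polynomials has size at most the largest size plus $\log J$.

We fix $0<\eps\le1/4$, then a small $\theta$, then a large $A\ge224/\theta$, and finally take $n$ large. Put
\[
R_1=2^{\lceil\sqrt{\log n}\rceil},\qquad R=R_1^G,\qquad \tau=\log R,\qquad h_i=R^{-i},
\]
where $G$ is the least integer with $R\ge n^A$. Thus $G=O(\sqrt{\log n})$ and $\tau=O(\log n)$. We work down to the radius $h_I=e^{-\ell}$, where $\ell=I\tau$ and $I\ge1$.

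The \emph{central coefficient at scale $2^{-j}$} is $U_{j,v}$, where $v$ is a lattice point nearest to $2^jt_0$. Its bump $\psi(2^jt-v)$ equals $1$ for $r\le\frac12 2^{-j}$ and vanishes for $r\ge\frac52 2^{-j}$.

\subsection{Composition and rounding}

\begin{definition}
Let $h\ge2h'$. A \emph{zoom from $h$ to $h'$ of cost $a$}, where $a$ is an integer with $2\le a\le(h/h')^3$, is a polynomial $Z$ of size at most $n^C\ell a$ such that
\begin{align}
|Z|&\le\min\{1,h'/r\}\,\max\{1,r/h\}^a&&\text{on }E,\label{eq:Z1}\\
|Z-1|&\le n^C(r/h')^4&&\text{for }r\le h'.\label{eq:Z2}
\end{align}
\end{definition}

The exponent $C$ will be enlarged only a bounded number of times, independently of $I$.

\begin{lemma}[Composition]
\label{lem:compose}
Let $Z_i$ be a zoom from $r_{i-1}$ to $r_i$ of cost $a_i$, for $1\le i\le m$, with a common exponent $C$. Then $Z=\prod_iZ_i^{a_{i+1}\cdots a_m}$ is a zoom from $r_0$ to $r_m$ of cost $\prod_ia_i$, with $n^C$ replaced by $2n^C$.
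\end{lemma}

\begin{proof}
Since $\min\{1,r_i/r\}\max\{1,r/r_i\}=1$, the bounds \eqref{eq:Z1} telescope. For $r\le r_m$ all factors have modulus at most $1$, and $a_{i+1}\cdots a_m\le(r_i/r_m)^3$. Hence
\[
|Z-1|\le n^C\sum_i(r_i/r_m)^3(r/r_i)^4\le2n^C(r/r_m)^4.
\]
The size is at most $n^C\ell\sum_ia_i\cdots a_m\le2n^C\ell\prod_ia_i$.
\end{proof}

\begin{lemma}[Rounding]
\label{lem:round}
Let $h\ge2h'$, and let $a$ be an integer with $\log_2(h/h')\le a\le(h/h')^3/10$. Suppose that $Y$ has size at most $n^C\ell a$ and that
\begin{enumerate}
\item[(i)] $|Y-1|\le n^Cr/h'$ for $r\le h'$;
\item[(ii)] $|Y|\le\min\{\sqrt2,h'/(2r)\}$ for $r\le2h$;
\item[(iii)] $|Y|\le(r/h)^a$ for $r\ge2h$.
\end{enumerate}
Then $Z=1-(1-Y^2)^4$ is a zoom from $h$ to $h'$ of cost $10a$.
\end{lemma}

\begin{proof}
For $r\le2h$ we have $0\le Z\le\min\{1,4Y^2\}\le\min\{1,h'/r\}$. For $r\ge2h$ we have $h/h'\le(r/h)^a$, and so
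\[
|Z|\le\max\{1,Y^8\}\le(r/h)^{8a}\le(h'/r)(r/h)^{10a}.
\]
Finally, $|Z-1|\le3^4|Y-1|^4$ for $r\le h'$. The size bound is immediate.
\end{proof}

\subsection{Short steps}

For $0\le j<IG$, \emph{step $j$} goes from $h=R_1^{-j}$ to $h'=h/R_1$. Call a finite family of events \emph{$F$-rare} if, in some order, they are adapted to a filtration and each has conditional probability at most $e^{-F}$ given the past.

\begin{lemma}[Short zooms]
\label{lem:short}
Every step has a zoom of cost at most $R_1^3$. Outside a failure event, it has a zoom of cost at most $20\log n$. The failure events of the even steps are $F_1$-rare with $F_1=n\log n/(16d_0)$, and so are those of the odd steps.
\end{lemma}

\begin{proof}
For the first claim, take
\[
Y=\Bigl(1-\frac{\norm{t-t_0}^2}{4d_0h^2}\Bigr)^m,\qquad m=16d_0R_1^2.
\]
For $r\le2h$ we have $0\le Y\le e^{-4(r/h')^2}\le h'/(2r)$ and $1-Y\le C(r/h')^2$. For $r\ge2h$ we have $|Y|\le(r/h)^{2m}$. Lemma~\ref{lem:round} gives cost $20m\le R_1^3$.

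For the second claim, let $U$ be the central coefficient at scale $h'/8$, let $\psi_*$ be its bump, and put $\eta_*=\eta(h'/8)^\beta$. Set $\tilde g=g-\eta_*\psi_*U$ and $f=\tilde g-T_{t_0}\tilde g$. Divide the cube $\{r\le2h\}$ into $\lfloor n^{1/(2d_0)}\rfloor^{d_0}$ equal subcubes. Let $W\subset\R^n$ be spanned by the Taylor coefficients of $f$, through degree $\lfloor\beta\rfloor$, at their centers. Then $\dim W\le C\sqrt n\le n/2$, and \eqref{eq:taylor} gives
\[
\dist(f(t),W)\le Ch^\beta n^{-1/(2d_0)}\qquad(r\le2h).
\]
The step \emph{fails} if $\dist(U,W)<\lambda_1:=n^{-1/(4d_0)}$.

If it does not fail, choose $u\perp W$ with $\ip uU=1$ and $\norm u\le1/\lambda_1$. The polynomial $Y=\ip u{y-T_{t_0}\tilde g(t)}/\eta_*$ equals $\psi_*+\ip uf/\eta_*$ on the graph. The second term has modulus at most $C\lambda_1^{-1}(r/h')^\beta$ everywhere. For $r\le2h$ it has modulus at most $CR_1^\beta\lambda_1\le1/(4R_1)$, because $R_1=n^{o(1)}$. Since $\psi_*=1$ for $r\le h'/16$ and $\psi_*=0$ for $r\ge5h'/16$, Lemma~\ref{lem:round} applies with $a=\lceil\log_2n\rceil$.

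A ball of radius $\lambda$ contains $U$ with probability at most $(5\lambda)^n$. Covering the unit ball of $W$ by balls of radius $\lambda_1$ shows that, given $W$, the failure probability is at most
\[
(3/\lambda_1)^{n/2}(10\lambda_1)^n\le e^{-F_1}.
\]
The space $W$ does not depend on $U$. It also does not depend on the coefficients used by steps $j'\le j-2$: their bumps are constant on $\{r\le2h\}$ and cancel in $f$. So we may condition on all coefficients except those used by one parity class, and reveal these in order of decreasing $j$. This proves rarity.
\end{proof}

\section{Auxiliary Polynomials}
\label{app:aux}

Put $k=n^2$. Let $\mathcal P$ be the space of real polynomials of degree at most $k$ on $\R^n$, with the Euclidean norm of the coefficients, and let $M=\dim\mathcal P=\binom{n+k}n$.

\subsection{Common near-zeros have small volume}

\begin{lemma}
\label{lem:small}
Let $V\subset\mathcal P$ be a subspace with $\dim V\ge M/2$, and let $e^{-n}\le\lambda\le n^{-28}$. Then
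\[
S=\bigl\{w\in[-\tfrac12,\tfrac12]^n:\ |P(w)|\le\lambda^k\norm P\text{ for all }P\in V\bigr\}
\]
has volume $|S|\le\lambda^{n/4}$.
\end{lemma}

\begin{proof}
We may assume $|S|\ge e^{-n^2}$. Let $e(m,j)$ be the sum of $\nu_1$ over $\nu\in\mathbb N^m$ with $|\nu|\le j$. We claim the following for $m\le n$ and $j\le k$. A closed set $S'\subset[-\frac12,\frac12]^m$ with $|S'|\ge e^{-n^2}n^{-3(n-m)}$ contains $\binom{m+j}m$ points whose Vandermonde matrix $\mathsf V$ of degree $j$ satisfies
\begin{equation}
|\det\mathsf V|\ge\bigl(n^{-5m}|S'|\bigr)^{e(m,j)}.
\label{eq:vandermonde}
\end{equation}

A compact set $H\subset\R$ of positive measure contains $k+1$ points at mutual distance at least $|H|/k$. This proves the case $m=1$.

For $m>1$, let $H_u$ be the closed set of values of $w_1$ at which the slice of $S'$ has volume at least $u$. Put $m_*=n^{-3}|S'|$. Some $u\in(0,1]$ has $u|H_u|\ge m_*$, since otherwise
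\[
|S'|=\int_0^1|H_u|\dd u\le m_*\bigl(1+\log(1/m_*)\bigr)<|S'|.
\]
Choose $c_0,\dots,c_j\in H_u$ at mutual distance at least $|H_u|/n^2$. Since $u\ge m_*$, the induction hypothesis supplies points for degree $j-i$ in the slice $w_1=c_i$.

Use the basis $(w_2,\dots,w_m)^{\nu'}\prod_{l<i}(w_1-c_l)$, where $i+|\nu'|\le j$. It is unitriangular with respect to the monomials, and it makes the evaluation matrix block triangular. The determinant contains $e(m,j)$ factors $c_i-c_l$. The exponents of the slice determinants also sum to $e(m,j)$, by the symmetry between $\nu_1$ and $\nu_2$. Hence $|\det\mathsf V|\ge(n^{-2}|H_u|\cdot n^{-5(m-1)}u)^{e(m,j)}$, which proves \eqref{eq:vandermonde}.

Apply the claim to $S$, noting that $e(n,k)=kM/(n+1)$. All singular values of $\mathsf V$ are at most $M$. At least $M/2$ of them are at most $\sqrt M\lambda^k$, by the definition of $S$. Thus $|\det\mathsf V|\le M^M\lambda^{kM/2}$. Since $M\le(n+1)^k$,
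\[
|S|\le n^{5n}\bigl((n+1)\lambda^{1/2}\bigr)^{n+1}\le n^{7n}\lambda^{n/2}\le\lambda^{n/4}.\qedhere
\]
\end{proof}

\subsection{One level}

Choose $\theta\in(0,1/4)$ with
\begin{equation}
\int_0^\infty\bigl((1-\theta)e^{-u}-2\theta\bigr)_+\dd u>1-\eps,
\label{eq:theta}
\end{equation}
and put $b=(1+\eps)\beta k$ and $\Theta=(1-2\eps)n/d$.

\begin{lemma}[Good levels]
\label{lem:level}
Each level $0\le i\le I$ can be declared good or bad so that the events ``level $i$ is bad'' are $F_2$-rare with $F_2=\theta n\tau/32$. At a good level there is a polynomial $Q$ of size at most $n^C\ell$ such that, with $s=\log(r/h_i)$,
\begin{align}
|Q-1|\le\exp(Re^s)-1\quad\text{and}\quad\log|Q|&\le k\tau&&\text{for }s\le0,\label{eq:inner}\\
\log|Q|&\le b(s-\Theta)&&\text{for }s\ge0.\label{eq:outer}
\end{align}
\end{lemma}

\begin{proof}
\emph{Coordinates.}
Let $U_l$ be the central coefficient at scale $h_l/4$, for $0\le l\le I$. Let $\tilde g$ be $g$ with $U_i,\dots,U_I$ set to zero, and write $h=h_i$. Then $g=\tilde g$ for $r\ge h$. Define the polynomial map
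\[
w(t,y)=\frac{\sqrt n\,\bigl(y-T_{t_0}\tilde g(t)\bigr)}{\eta(h/4)^\beta},
\qquad w_0=w(t_0,g(t_0))=\sqrt n\sum_{l=i}^IR^{-\beta(l-i)}U_l.
\]
Put $\rho=R^{-1/2}$. The removed bumps are constant near $t_0$, so $T_{t_0}g-T_{t_0}\tilde g$ is constant. With \eqref{eq:taylor}, this gives a constant $C_1$ such that
\begin{equation}
\norm{w_0-\sqrt nU_i}_1\le n/R\le\rho,
\qquad
\norm{w(t,g(t))-w_0}\le C_1\sqrt n\,(r/h)^\beta.
\label{eq:w}
\end{equation}

\emph{Vanishing conditions.}
Consider the annuli $\{t\in E:H\le r<2H\}$ with $H=2^jh$ and $0\le j<n^2$. For each integer $z\ge1$ with $R^{-dz/n}\ge\theta$, cover each annulus by at most $CR^{dz}$ balls of radius $HR^{-z}$. There are at most $n$ such $z$. At the center of each ball, let $\varpi$ be the Taylor polynomial of $t\mapsto w(t,\tilde g(t))$. Let $V$ consist of the $P\in\mathcal P$ such that, for all these patches,
\[
(\partial^\nu P)\circ\varpi\equiv0\qquad\text{whenever }|\nu|<k_z:=\lfloor(1-\theta)kR^{-dz/n}\rfloor.
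\]
Each identity imposes at most $(\beta k+1)^{d_0}$ linear conditions. Moreover,
\[
\frac1M\binom{n+k_z}n\le\Bigl(\frac{k_z+n}k\Bigr)^n\le(1-\theta/2)^nR^{-dz}.
\]
Hence $V$ has codimension at most $Cn^3(\beta k+1)^{d_0}(1-\theta/2)^nM\le M/2$.

Put $\lambda=\rho^{\theta/4}=R^{-\theta/8}$. Call the level \emph{bad} if $\sqrt nU_i$ lies in the set $S$ of Lemma~\ref{lem:small}. The space $V$ does not depend on $U_i,\dots,U_I$. Condition on all other coefficients and reveal $U_0,U_1,\dots$ in turn. Each level is then bad with conditional probability at most $\lambda^{n/4}=e^{-F_2}$.

\emph{Normalization at the center.}
At a good level, choose $P\in V$ with $\norm P=1$ and $|P(\sqrt nU_i)|>\lambda^k$. Let $\nu$ maximize $\rho^{|\nu|}|\partial^\nu P(w_0)|$. Taylor expansion at $w_0$, together with \eqref{eq:w} and $\norm{w_0}_\infty\le1$, gives
\[
\lambda^k<e\,\rho^{|\nu|}|\partial^\nu P(w_0)|\le e\sqrt M\,(k\rho)^{|\nu|}\le\lambda^{-k}\rho^{|\nu|/2}.
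\]
Therefore $|\nu|\le\theta k$. Put $Q=\partial^\nu P/\partial^\nu P(w_0)$. It vanishes to order at least $k_z-\theta k$ on each patch of index $z$. By maximality, $|\partial^{\nu'}Q(w_0)|\le\rho^{-|\nu'|}$ for all $\nu'$. Thus, for $w\in\mathbb C^n$,
\begin{equation}
|Q(w)-1|\le\min\{e^X,(1+X)^k\}-1,\qquad X=\norm{w-w_0}_1/\rho.
\label{eq:Qbound}
\end{equation}
We also write $Q$ for $Q\circ w$. The same derivative bounds show that its size is at most $n^C\ell$. On the graph, \eqref{eq:w} gives $X\le\frac12R(r/h)^\beta$. This proves \eqref{eq:inner}, and it shows that
\begin{equation}
\log|Q|\le k\tau+\beta ks\qquad(s\ge0).
\label{eq:crude}
\end{equation}

\emph{Smallness on the annuli.}
Let $t$ lie in one of the annuli, and put $w=w(t,g(t))$ and $\epsilon_z=C_1\sqrt n(H/h)^\beta R^{-\beta z}$. For each $z$ used above, some point $w_z$ on a patch of index $z$ satisfies $\norm{w-w_z}\le\epsilon_z$. Let $m_z$ be the maximum of $|Q|$ on the complex ball $\mathbb B(w,2\epsilon_z)$. We have
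\[
\mathbb B(w,2\epsilon_z)\subset\mathbb B(w_z,3\epsilon_z)\subset\mathbb B(w_z,\epsilon_{z-1})\subset\mathbb B(w,2\epsilon_{z-1}).
\]
The Schwarz lemma on complex lines through $w_z$ gives $m_z\le(3R^{-\beta})^{(k_z-\theta k)_+}m_{z-1}$. By \eqref{eq:Qbound}, $\log m_0\le k\tau+\beta ks$. Hence
\[
\log|Q(w)|\le k\tau+\beta ks-(\beta\tau-\log3)\sum_z(k_z-\theta k)_+.
\]
The sum is a multiple of a Riemann sum for \eqref{eq:theta} with mesh $d\tau/n=o(1)$, up to a rounding error of at most $n$. For large $n$ we obtain $\log|Q(w)|\le\beta k(s-(1-\eps)n/d)$.

Since $(1+\eps)(1-2\eps)\le1-\eps$, this implies \eqref{eq:outer} on the annuli. Beyond them $s\ge n^2\log2$, and \eqref{eq:outer} follows from \eqref{eq:crude}.
\end{proof}

\section{Proof of the Localization Theorem}
\label{app:assembly}

\subsection{Long zooms}

Put $\gamma=(1-\eps)\Theta$. Call a level $i\le I-3$ an \emph{anchor} if none of the $3G$ steps between $h_i$ and $h_{i+3}$ fails.

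\begin{lemma}[Long zoom]
\label{lem:long}
Suppose that levels $i_0,\dots,i_1$ are good and that $i_1$ is an anchor. Then there is a zoom from $h_{i_0}$ to $h_{i_1+2}$ of cost at most $n^5e^{(i_1-i_0)\tau/\gamma}$.
\end{lemma}

\begin{proof}
Put $m=i_1-i_0$, $h=h_{i_1}$, and $s=\log(r/h)$. By Lemmas~\ref{lem:short} and~\ref{lem:compose}, there is a zoom $Z$ from $h$ to $hR^{-3}$ of cost at most $(20\log n)^{3G}\le\sqrt n$. Let $Q_u$ be the polynomial of level $i_1-u$, and define
\[
Y=Z^{3k\omega_0}\prod_{u=0}^mQ_u^{\omega_u},
\qquad
\omega_u=\lceil\eps^{-2}e^{u\tau/\gamma}\rceil,
\qquad
\Omega_v=\sum_{u\le v}\omega_u.
\]
Since $\omega_{u+1}\le2\omega_u$, the bounds \eqref{eq:inner} give
\begin{equation}
\sum_{u=v}^m\omega_u\log|Q_u|\le\omega_vk\tau+\omega_v\sum_{j\ge1}2^jR^{1-j}\le2\omega_vk\tau
\qquad(s\le v\tau).
\label{eq:loss}
\end{equation}
We claim that
\begin{equation}
|Y|\le\sqrt2\,\min\{1,hR^{-3}/r\}\qquad\text{for }s\le(m+1)\tau.
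\label{eq:Yclaim}
\end{equation}

If $s\le-2\tau$, then \eqref{eq:inner} gives
\begin{equation}
\Bigl|\prod_uQ_u^{\omega_u}-1\Bigr|\le\exp(2\omega_0Re^s)-1\le\sqrt2-1,
\label{eq:near}
\end{equation}
and \eqref{eq:Yclaim} follows from \eqref{eq:Z1}.

If $-2\tau\le s\le0$, then \eqref{eq:loss} gives
\[
\log|Y|\le2\omega_0k\tau-3k\omega_0(s+3\tau)\le-(s+3\tau).
\]

Now let $v\tau\le s\le(v+1)\tau$ with $0\le v\le m$. With weights $e^{u\tau/\gamma}$ on $0\le u\le v$, the mean of $(v-u)\tau$ is at most $\tau/(e^{\tau/\gamma}-1)\le\gamma$. Rounding the weights increases this mean by a factor of at most $1+\eps^2$. By \eqref{eq:outer}, the factors with $u\le v$ contribute to $\log|Y|$ at most
\[
b\sum_{u\le v}\omega_u(s-u\tau-\Theta)
\le b\,\Omega_v\bigl(\tau+(1+\eps^2)\gamma-\Theta\bigr)
\le-\tfrac12\eps b\Theta\,\Omega_v.
\]
The factors with $u>v$ contribute at most $4k\tau\Omega_v$, by \eqref{eq:loss}. Since $\Omega_v\ge(v+1)\omega_0$, the power of $Z$ contributes at most $3k\omega_0\sqrt n\,s\le3k\sqrt n\,\tau\Omega_v$, and also $s+3\tau\le4\tau\Omega_v$. These three quantities are negligible because $b\Theta\ge ckn$. This proves \eqref{eq:Yclaim}.

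For $s\ge m\tau$, we have
\[
\log|Y|\le3k\omega_0\sqrt n\,s+b\sum_{u\le m}\omega_u(s-u\tau-\Theta).
\]
The right side is affine in $s$, and we have just seen that it is negative at $s=m\tau$. Its slope is at most $Cn^3e^{m\tau/\gamma}$.

Apply Lemma~\ref{lem:round} with radii $h_{i_0}=hR^m$ and $h_{i_1+2}=hR^{-2}$, and with $a=\lceil n^4e^{m\tau/\gamma}\rceil$. Condition (iii) follows from the affine bound, and (ii) from \eqref{eq:Yclaim}. Condition (i) follows from \eqref{eq:near} and \eqref{eq:Z2} when $r\le hR^{-3}$, and from $|Y-1|\le3$ when $hR^{-3}\le r\le hR^{-2}$. The size of $Y$ is at most $n^C\ell\,\Omega_m$. None of the exponents $C$ depends on $m$.
\end{proof}

\subsection{Crossing the bad scales}

Let $K$ count the events that occur in an $F$-rare family of at most $\ell$ events. Successive conditioning gives $\E e^{FK}\le2^\ell$. Hence $K\le(d+2)\ell/F$ except with probability $e^{-(d+1)\ell}$.

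Let $K_1$ be the number of failed steps and $K_2$ the number of bad levels. By Lemmas~\ref{lem:short} and~\ref{lem:level}, except with probability $3e^{-(d+1)\ell}$,
\begin{equation}
K_1\le\frac{32d_0(d+2)\,\ell}{n\log n},
\qquad
K_2\le\frac{32(d+2)\,\ell}{\theta A\,n\log n}.
\label{eq:counts}
\end{equation}
No independence between the two kinds of event is needed.

There are at most $K_2+1$ maximal runs of good levels. In each run $[i_0,i_2]$, let $i_1$ be the last anchor in $[i_0,i_2-3]$, if there is one, and use the long zoom from $h_{i_0}$ to $h_{i_1+2}$.

Suppose that the interval from $h_i$ to $h_{i+1}$ is not covered by a long zoom. Then $i$ is bad, or is among the last three levels of its run, or is a non-anchor with $i\le I-3$. Each failed step spoils at most three anchors, so there are at most $4K_2+3K_1+3$ such intervals. Cover them by short zooms, using the cost $R_1^3$ only at failed steps.

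By Lemma~\ref{lem:compose}, we obtain a zoom from $1$ to $e^{-\ell}$ whose cost has logarithm at most
\[
\frac\ell\gamma+5(K_2+1)\log n+G(4K_2+3K_1+3)\log(20\log n)+3K_1\log R_1.
\]
Choose $A$ so large that \eqref{eq:counts} gives $5K_2\log n\le\eps d\ell/(2n)$. Both $G\log(20\log n)$ and $\log R_1$ are $o(\log n)$. For large $n$ the cost is therefore at most
\begin{equation}
n^6\exp\Bigl(\frac\ell\gamma+\frac{\eps d\ell}n\Bigr)\le n^6\exp\Bigl((1+9\eps)\frac{d\ell}D\Bigr).
\label{eq:cost}
\end{equation}

\subsection{The partition of unity}

Put $h=e^{-\ell}$. By \eqref{eq:Z2}, there is a deterministic $h_*=n^{-C}h$ such that the zoom just constructed is at least $1/2$ for $r\le h_*$. Fix a maximal $h_*$-separated subset of $E$. It has at most $n^Ce^{d\ell}$ points, so \eqref{eq:counts} holds at all of them except with probability $n^Ce^{-\ell}$. These probabilities are summable in $I$, and their sum over $\ell\ge C_0D\log D$ is at most $e^{-D}$. With the Borel--Cantelli lemma, this gives both probability statements of the theorem.

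Let $\mathcal X$ consist of the points $\xi=(t_\xi,g(t_\xi))$ above the net, with zooms $Z_\xi$. On $E$ we have $|Z_\xi|\le\min\{1,h/|t-t_\xi|\}$. Put $P_\xi=Z_\xi^{2q+2d_0}$ and $\Sigma=\sum_\xi P_\xi$. A ball of radius $2^jh$ contains at most $n^C2^{jd_0}$ net points. Summing over dyadic shells, we find a constant $C_2$ such that on $\Gamma$
\[
2^{-2q-2d_0}\le\Sigma\le n^{C_2},
\qquad
\sum_\xi P_\xi(x)\norm{x-\xi}^{2q}\le n^{C_2}h^{2q}.
\]
Let $J$ be the least odd integer exceeding $2^{2q+2d_0}n^{C_2}q\ell$, and define
\[
\chi_\xi=n^{-C_2}P_\xi\sum_{j=0}^{J-1}\bigl(1-n^{-C_2}\Sigma\bigr)^j.
\]
A real geometric sum with an odd number of terms is positive, so $\chi_\xi\ge0$ on $\R^D$. On $\Gamma$,
\[
\chi_\xi\le P_\xi/\Sigma,
\qquad
\sum_\xi\chi_\xi=1-(1-n^{-C_2}\Sigma)^J\in[1-h^q,1].
\]
Taking the least $I$ with $h\le n^{-C_2-1}\delta$ gives \eqref{eq:partition} and $\ell\le\log(1/\delta)+C\log n$.

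By \eqref{eq:cost}, each $\chi_\xi$ has size at most $n^C\ell^2\delta^{-(1+9\eps)d/D}$. If $\delta\le D^{-C_0D}$ with $C_0$ large, then $n^C\ell^2\le\delta^{-\eps d/D}$ and $|\mathcal X|\le\delta^{-2d}$. Replacing $\eps$ by $\eps/10$ proves Theorem~\ref{thm:local}.\qed

\section{From Observations to Recovery}
\label{app:upper}

Throughout this appendix $L\ge D^{C_0}$ with $C_0$ large, and $m_0=L/\log^2L$. In particular, $L^{CD}$ and $L^{Cm_0}$ are $e^{o(L)}$. Define
\[
\Psi_\mu(z)=\int\exp\Bigl(\frac{\ip zx}\sigma-\frac{\norm x^2}{2\sigma^2}\Bigr)\dd\mu(x).
\]
If $\varphi$ is the standard Gaussian density, then
\begin{equation}
\sigma^Dp_\sigma(\sigma z)=\Psi_\mu(z)\varphi(z),
\qquad
z+\sigma s_\sigma(\sigma z)=\nabla\log\Psi_\mu(z).
\label{eq:Psi}
\end{equation}

\subsection{A fit has the right moments}

For a score observation, let $\pi$ and $\hat\pi$ be the probability measures obtained by reweighting $\mu$ and $\hat\mu$ by $\exp(\ip{z_0}x/\sigma-\norm x^2/(2\sigma^2))$. For samples, let $\pi=\mu$ and $\hat\pi=\hat\mu$. The weight and its reciprocal are bounded and Lipschitz on $\mathcal B$, so $W_1(\mu,\hat\mu)\le CW_1(\pi,\hat\pi)$.

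\begin{lemma}
\label{lem:moments}
With probability at least $1-e^{-L/4}$, the measure $\mu$ is itself a fit. In that case every fit satisfies
\[
\Bigl|\int P\dd(\pi-\hat\pi)\Bigr|\le e^{-L/5}\qquad\text{for all }P\text{ of size at most }m_0.
\]
\end{lemma}

\begin{proof}
For the second assertion it suffices to show that the moments of order at most $m_0$ differ by at most $2e^{-L/4}$.

\emph{Samples.}
We have $\sigma^j\mathrm{He}_j(x/\sigma)=\E(x+\mathrm i\sigma Z)^j$ for a standard normal $Z$. It follows that each Hermite product is unbiased for $\int x^\nu\dd\mu$. By the Jensen and H\"older inequalities, its second moment is at most $(Cm_0)^{m_0}=e^{o(L)}$. There are $e^{o(L)}$ indices. By Chebyshev's inequality, $\mu$ is a fit except with probability $e^{-L/2+o(L)}$. The moment bound is then immediate.

\emph{Scores.}
All normalized queries lie in $\{\norm z\le2\}$, where $\Psi_\mu\varphi\ge e^{-CD}$. Each has probability density at most $D^D$. The expected squared error of $\sigma\hat s$ at a query is therefore at most $e^{-2L+o(L)}$. By Markov's inequality and a union bound, $\mu$ is a fit except with probability $e^{-L+o(L)}$.

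Put $J=\lceil L\rceil$ and $H_\pi(\zeta)=\int e^{\ip\zeta x/\sigma}\dd\pi$. On the complex polydisc of radius $4\kappa$, the exponent has modulus at most $1/2$, so $\operatorname{Re}H_\pi\ge1/2$. The same holds for $\hat\pi$. Thus $\nabla\log H_\pi-\nabla\log H_{\hat\pi}$ is holomorphic and bounded there. By \eqref{eq:Psi}, its norm on the query grid is at most $2e^{-L/2}$.

In each variable, interpolation at the $J$ Chebyshev nodes has Lebesgue constant at most $J$. By Cauchy's estimate, its error is at most $C3^{-J}$. So the difference of the gradients is at most $CD^2J^D(3^{-J}+e^{-L/2})$ on $[-\kappa,\kappa]^D$. Since $H_\pi(0)=H_{\hat\pi}(0)=1$, integration gives $|H_\pi-H_{\hat\pi}|\le e^{-L/3}$ on this cube.

The Taylor polynomial of $H_\pi-H_{\hat\pi}$ of degree $J$ at $0$ is then bounded by $2e^{-L/3}$ on the cube. The Markov inequality for polynomials, applied in each variable, gives for $|\nu|\le m_0$
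\[
\Bigl|\int x^\nu\dd(\pi-\hat\pi)\Bigr|\le2(\sigma J^2/\kappa)^{|\nu|}e^{-L/3}\le e^{-L/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Apply Theorem~\ref{thm:local} with tolerance $\eps/4$ and $\delta=L^{-(1-\eps/2)D/d}$. Any fixed $q\ge1$ will do. The $\chi_\xi$ have size at most $L^{1-\eps/4}$, and $\log(1/\delta)=O(D\log L)$. All polynomials below therefore have size at most $m_0$. Also $e^{-L/5}\le\delta^{2q}$.

Put $\chi=\sum_\xi\chi_\xi$. By \eqref{eq:partition}, H\"older's inequality, and Lemma~\ref{lem:moments}, both $\pi'=\pi$ and $\pi'=\hat\pi$ satisfy
\begin{equation}
\int(1-\chi)^2\dd\pi'\le2\delta^{2q},
\qquad
\int\sum_\xi\chi_\xi(x)\norm{x-\xi}^2\dd\pi'\le2\delta^2.
\label{eq:transfer}
\end{equation}
Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and put $P=\sum_\xi\phi(\xi)\chi_\xi$. Because the $\chi_\xi$ are nonnegative everywhere,
\[
|\phi(x)-P(x)|\le B\,|1-\chi(x)|+\sum_\xi\chi_\xi(x)\norm{x-\xi}\qquad(x\in\mathcal B).
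\]
The Cauchy--Schwarz inequality and \eqref{eq:transfer} give $\int|\phi-P|\dd\pi'\le C\delta$ for both measures. Lemma~\ref{lem:moments} applied to $P$ now gives $W_1(\pi,\hat\pi)\le C\delta$. Hence $W_1(\mu,\hat\mu)\le C\delta\le L^{-(1-\eps)D/d}$.\qed

\subsection{The upper bound in Theorem~\ref{thm:geometry}}

Choose an even integer $l$ with $(1-\eps/2)\,l/(l+d)>1-\eps$, and take $q\ge\beta l$ in the preceding argument. Define the polynomials
\[
F_\xi(x)=\norm{y-T_{t_\xi}g(t)}^l+\delta^{\beta l}\bigl(1+\delta^{-2q}\norm{x-\xi}^{2q}\bigr).
\]
By \eqref{eq:taylor}, $\norm{y-g(t)}^l\le CF_\xi(x)$ on all of $\R^D$. On $\Gamma$, the first term of $F_\xi$ is at most a constant times the second, so $\sum_\xi\chi_\xi F_\xi\le C\delta^{\beta l}$ there. Lemma~\ref{lem:moments} and \eqref{eq:transfer} give
\[
\int\norm{y-g(t)}^l\dd\hat\pi\le C\int\sum_\xi\chi_\xi F_\xi\dd\hat\pi+C\int|1-\chi|\dd\hat\pi\le C\delta^{\beta l}.
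\]
The density bound on $\hat\mu$ turns this into $\int_E\norm{\hat g-g}^l\dd t\le C\delta^{\beta l}$. Since $\hat g-g$ is Lipschitz, $\sup_E\norm{\hat g-g}\le C\delta^{\beta l/(l+d)}$. The interpolation inequality $\norm{\nabla^jf}_\infty\le C\norm f_\infty^{1-j/\beta}\norm f_{C^\beta}^{j/\beta}$ completes the proof.\qed

\section{Lower Bounds}
\label{app:lower}

\begin{lemma}
\label{lem:indist}
Let $L$ be large, and let $\mu,\mu'$ be probability measures on $\mathcal B$. Suppose that $\Delta_j=\int x^{\otimes j}\dd(\mu-\mu')$ satisfies $\norm{\Delta_j}\le e^{-5L}$ for $j\le\lceil L\rceil$. Then the laws of $\lfloor e^L\rfloor$ noisy samples are within $e^{-L}$ in total variation, and the exact score of $\mu'$ is an observation of precision $L$ for $\mu$.
\end{lemma}

\begin{proof}
Put $f=\Psi_\mu-\Psi_{\mu'}$. Its Hermite expansion and the bound $\norm{\Delta_j}\le2B^j$ give
\[
\int\bigl(f^2+\norm{\nabla f}^2\bigr)\varphi=\sum_{j\ge0}\frac{(j+1)\norm{\Delta_j}^2}{j!\,\sigma^{2j}}\le e^{-8L}.
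\]
By \eqref{eq:Psi}, the laws of one sample are within $e^{-4L}$ in total variation. This proves the first claim.

The fields $V=\nabla\log\Psi_\mu$ and $V'=\nabla\log\Psi_{\mu'}$ are bounded by $B/\sigma$, and $\Psi_\mu(V-V')=\nabla f-fV'$. Therefore
\[
\int\norm{V-V'}^2\Psi_\mu\varphi\le C\int\bigl(|f|+\norm{\nabla f}\bigr)\varphi\le e^{-2L}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that we impose fewer than $K$ homogeneous linear conditions, including zero total mass, on signed measures carried by $K$ given points. There is a nonzero solution. Its positive and negative parts, normalized, are probability measures with disjoint supports. Their $W_1$ distance is at least the separation of the points. On $\Gamma$ this can be taken to be $c_EK^{-1/d}$.

For (1), match all moments through degree $\lceil L\rceil$. For $L\ge D\ge17$ there are $\binom{D+\lceil L\rceil}D\le(L/2)^D$ of them. When $D$ is large, the resulting measures are more than $2L^{-D/d}$ apart. By Lemma~\ref{lem:indist}, any estimator has error greater than $L^{-D/d}$ on one of them with probability at least $(1-e^{-L})/2$.

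For (2), match the smoothed density and its gradient at each query. Together with total mass, these are $M(D+1)+1$ conditions.

For (3), take equally spaced points on the segment. There the moments through degree $\lceil L\rceil$ impose only $\lceil L\rceil+1$ conditions.\qed

\subsection{The lower bound in Theorem~\ref{thm:geometry}}

Choose a level $l$ of \eqref{eq:model}, with $2^{dl}\le CL^{D+2}$, that contains $K\ge L^{D+2}$ bumps with disjoint supports in $E$. Condition on all other coefficients. An estimate of $\nabla^jg$ with uniform error below $c2^{-(\beta-j)l}$ locates each of the $K$ remaining coefficients in a ball of radius $1/10$. An estimate that is independent of these coefficients does so with probability at most $2^{-K}$.

Group the coefficient vectors by rounding all moments of $\mu$ through degree $\lceil L\rceil$ to precision $e^{-5L}D^{-L}$. The number of groups is at most
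\[
\exp\bigl(C(L/2)^DL\log D\bigr)\le\exp(L^{D+1}).
\]
Choose one representative in each group. By Lemma~\ref{lem:indist}, its exact score is admissible for the whole group, and its sample law is within $e^{-L}$ of that of every member. Summing over groups, the probability of success is at most $\exp(L^{D+1})2^{-K}+e^{-L}\le2e^{-L}$.\qed

\end{document}
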